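# Closure of Strict Partial Orders: A Short Proof of the Update Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labels of pairs come from a strict partial order, one new label can determine many others. The main theorem of Liang, Ye, Zhao, Pursel and Giles (2018) lists the positive and negative labels deduced in this way, and is proved by a case analysis. We give a short, self-contained proof of the full theorem, in which that analysis is replaced by expanding one product of relations. The proof also shows that the most expensive set in the update is redundant. This lowers the worst-case time bound for an update from cubic to quadratic in the number of known labels.

## 1 Introduction

An active learner pays for each label it requests, so it should never request one that it can deduce. For a strict partial order, deduction produces labels of both signs. If $a$ precedes $b$ and $b$ precedes $c$, then $a$ precedes $c$. If $a$ precedes $b$ but not $c$, then $b$ does not precede $c$. Liang et al. (2018) built query strategies on such deductions and applied them to concept prerequisites. Their framework rests on the following problem.

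**Problem.** Let $G$ be a strict order on a finite set $V$, and let $H\subseteq V\times V$ be a set of labeled pairs that is closed under deduction. After one more pair $(a,b)$ is labeled, find the closure of $H\cup\{(a,b)\}$.

Their Theorem 1 gives an explicit answer. For a positive pair it adds five sets $N,R,S,T,O$ to $H$, where $O$ comes from a second round of deduction on $S\cup T$. The difficulty is to show that nothing further can be deduced. Their proof, the only earlier one we know, tracks which sets can supply the premises of each rule. It has three cases for the first rule, six for the second, and a symmetric argument for the third.

Our proof writes the positive pairs backwards. All three rules then become statements about composition of relations. The newly deduced positive pairs form a Cartesian product, which absorbs every composition that begins and ends with it. This is why deduction stops.

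The tools are classical. Inserting an arc into a transitive relation adds a product of ancestors and descendants, a fact that underlies incremental transitive closure (Ibaraki and Katoh, 1983; Italiano, 1986). Berghammer and Fischer (2012) use such products, called rectangles, to compute reflexive-transitive closures in relation algebra. Expressing the contrapositives of transitivity through the converse relation is an instance of the Schröder equivalences (see Schmidt and Ströhlein, 1993).

The closest recent work that handles both signs is Stein et al. (2026, Proposition 2). They describe, in terms of paths, the labels shared by all preorders that extend a partial labeling. Their formula for negative labels has the same two-sided form as the second condition of Proposition 1 below. Their closure is defined by extensions rather than deduction rules, has no asymmetry rule, and is not given as an update. Our proof does not rely on any of these results.

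This paper makes two contributions. First, we prove the update theorem in full, without induction or a case analysis on the premises of the rules. Second, we show that $O$, which Liang et al. identify as their computational bottleneck, always equals $S\cup T$ and need not be computed.

## 2 Reasoning by Composition of Relations

### 2.1 Preliminary

The first four definitions are those of Liang et al. (2018), in shorter notation. The set $V$ is finite, and $G^c=(V\times V)\setminus G$.

**Definition 1 (Strict Order).** A relation $G\subseteq V\times V$ is a *strict order* if it is transitive and asymmetric. Pairs in $G$ are *positive*, and pairs in $G^c$ are *negative*.

We fix a strict order $G$ throughout.

**Definition 2 (Completeness).** A set $K\subseteq V\times V$ is *complete* if the following rules hold for all $u,v,w\in V$:

- (K1) $(u,v),(v,w)\in K\cap G$ implies $(u,w)\in K\cap G$.
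- (K2) $(u,v)\in K\cap G$ and $(u,w)\in K\cap G^c$ imply $(v,w)\in K\cap G^c$.
- (K3) $(v,w)\in K\cap G$ and $(u,w)\in K\cap G^c$ imply $(u,v)\in K\cap G^c$.
- (K4) $(u,v)\in K\cap G$ implies $(v,u)\in K\cap G^c$.

Liang et al. express this by saying that the $G$-oracle $W_K$ is complete. The set $V\times V$ is complete: for it, (K1) is transitivity, (K2) and (K3) are contrapositives of transitivity, and (K4) is asymmetry.

**Definition 3 (Closure).** The *closure* of a set of pairs is the smallest complete set containing it.

**Definition 4 (Ancestor and Descendant).** For $K\subseteq V\times V$, the ancestors and descendants of $v$ known from $K$, with $v$ itself included, are

$$A^K[v]=\{v\}\cup\{u\mid (u,v)\in K\cap G\},\qquad D^K[v]=\{v\}\cup\{u\mid (v,u)\in K\cap G\}.$$

**Definition 5 (Composition).** For relations $X,Y$ on $V$, let

$$XY=\{(u,w)\mid (u,v)\in X\text{ and }(v,w)\in Y\text{ for some }v\}.$$

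Composition is associative, distributes over unions, and has the diagonal $I=\{(v,v)\mid v\in V\}$ as its identity. If $R=U\times U'$ is a Cartesian product, then

$$RXR\subseteq R\quad\text{for every relation }X, \tag{1}$$

because every pair in $RXR$ starts in $U$ and ends in $U'$.

We record a set $K$ by its reversed positive pairs, together with the diagonal, and by its negative pairs:

$$L_K=I\cup\{(v,u)\mid (u,v)\in K\cap G\},\qquad Z_K=K\cap G^c.$$

Definition 2 then takes the following form. All proofs are in the supplemental material.

**Proposition 1.** *A set $K$ is complete if and only if*

$$L_KL_K=L_K,\qquad L_KZ_KL_K=Z_K,\qquad L_K\setminus I\subseteq Z_K. \tag{2}$$

### 2.2 Closure Calculation

Below is Theorem 1 of Liang et al. (2018), with the subscripts $(a,b)$ dropped. Only its last sentence is new.

**Theorem 1.** *Let $H$ be complete and let $(a,b)\in V\times V$. Define $C$ as follows.*

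*(i) If $(a,b)\in H$, let $C=H$.*

*(ii) If $(a,b)\in G^c\setminus H$, let $C=H\cup N'$, where $N'=D^H[a]\times A^H[b]$.*

*(iii) If $(a,b)\in G\setminus H$, let $C=H\cup N\cup R\cup S\cup T\cup O$, where $A=A^H[a]$, $D=D^H[b]$, and*

$$
\begin{aligned}
N&=A\times D,\qquad R=D\times A,\\
S&=\{(d,e)\mid d\in D,\ (c,e)\in H\cap G^c\text{ for some }c\in A\},\\
T&=\{(e,c)\mid c\in A,\ (e,d)\in H\cap G^c\text{ for some }d\in D\},\\
O&=\bigcup_{(c,d)\in S\cup T}D^{H\cup N}[c]\times A^{H\cup N}[d].
\end{aligned}
$$

*Then $C$ is the closure of $H\cup\{(a,b)\}$. In (ii), $N'\subseteq G^c$. In (iii), $N\subseteq G$ and $R\cup S\cup T\cup O\subseteq G^c$. Moreover, omitting $O$ does not change $C$.*

The idea for (iii) is as follows. Write $L=L_H$ and $Z=Z_H$, so that $S=RZ$ and $T=ZR$. The new label enlarges $L$ to $L\cup R$. Propagating the old negative labels along this larger relation gives

$$(L\cup R)\,Z\,(L\cup R)=Z\cup S\cup T\cup RZR,$$

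and the last term lies in $R$ by (1). Propagating again adds nothing, because $L\cup R$ is transitive.

### 2.3 Computational Efficiency

Liang et al. bound the time to compute $O$ by $\mathcal O(|H|^3)$ and introduce a pruning rule to speed it up. The next proposition identifies $O$ exactly and shows that an update consists of at most four Cartesian products. Neither result of this subsection is needed for Theorem 1.

**Proposition 2.** *In Theorem 1(iii), $O=S\cup T$, and*

$$S=D\times\{e\mid (a,e)\in H\cap G^c\},\qquad T=\{e\mid (e,b)\in H\cap G^c\}\times A.$$

**Proposition 3.** *Suppose that the labeled pairs are kept both in a list and in a table indexed by $V\times V$. Given the label of $(a,b)$, one can update $H$ to $C$ in time $\mathcal O(|C|)$, and $|C|=\mathcal O((|H|+1)^2)$. A single update can create $\Omega(|H|^2)$ new labels.*

## 3 Conclusion

Once positive pairs are reversed, the transitivity rules for a strict order become two identities between relations. The update theorem follows from these identities, distributivity, and the inclusion $RXR\subseteq R$. The same calculation removes the second round of deduction, so the query strategies of Liang et al. can obtain exactly the same labels in quadratic time per update.

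## A Supplemental Material

### A.1 Proof of Proposition 1

By asymmetry, $G$ contains no diagonal pair, and no two pairs of $G$ compose to one. Hence (K1)–(K4) say, respectively,

$$L_KL_K\subseteq L_K,\qquad L_KZ_K\subseteq Z_K,\qquad Z_KL_K\subseteq Z_K,\qquad L_K\setminus I\subseteq Z_K.$$

Since $I\subseteq L_K$, the first three inclusions are equivalent to equalities, and the middle two together are equivalent to $L_KZ_KL_K=Z_K$. ∎

### A.2 Proof of Theorem 1

Case (i) is immediate. In the other two cases $C$ contains $H\cup\{(a,b)\}$. We show that $C$ lies in every complete superset of $H\cup\{(a,b)\}$ and is itself complete.

#### A.2.1 Notation

Put $L=L_H$ and $Z=Z_H$, and in case (iii) put $M=L_{H\cup N}$. Completeness of $H$ gives $LL=L$ and $LZ=ZL=Z$. By Definition 4, $D^K[u]\times A^K[v]=L_K\{(u,v)\}L_K$ for every $K$. The sets in the theorem are therefore

$$N'=L\{(a,b)\}L,\quad R=L\{(b,a)\}L,\quad S=RZ,\quad T=ZR,\quad O=M(S\cup T)M. \tag{3}$$

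#### A.2.2 Necessity

Let $K\supseteq H\cup\{(a,b)\}$ be complete. Then $L\subseteq L_K$ and $Z\subseteq Z_K$, and $Z_K$ is closed under composition with $L_K$ on either side.

In case (ii), $(a,b)\in Z_K$, so $N'\subseteq Z_K$ by (3).

In case (iii), applying (K1) at most twice gives $N\subseteq K\cap G$. Hence $R,M\subseteq L_K$, and $R\subseteq Z_K$ by (K4). Now (3) gives $S,T\subseteq Z_K$, and then $O\subseteq Z_K$.

Thus $C\subseteq K$. Taking $K=V\times V$ in these inclusions proves the theorem's assertions about $G$ and $G^c$.

#### A.2.3 Sufficiency

In case (ii), $N'\subseteq G^c$ gives $L_C=L$ and

$$Z_C=Z\cup N'=L\,(Z\cup\{(a,b)\})\,L.$$

Since $LL=L$ and $L\setminus I\subseteq Z$, the conditions (2) hold, so $C$ is complete.

In case (iii), let $B=H\cup N\cup R\cup S\cup T$. Since $N\subseteq G$ and $R\cup S\cup T\subseteq G^c$, we have

$$L_B=M=L\cup R,\qquad Z_B=Z\cup RZ\cup ZR\cup R.$$

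Now $LR=RL=R$ by (3), and $RR\subseteq R$ by (1). Hence $MR=RM=R$ and $MM=M$. Expanding, and using (1) to discard $RZR$, we obtain

$$M(Z\cup R)M=Z\cup RZ\cup ZR\cup RZR\cup R=Z_B.$$

Since $MM=M$, it follows that $MZ_BM=Z_B$. Finally, $M\setminus I\subseteq Z\cup R\subseteq Z_B$. So $B$ satisfies (2) and is complete.

As $B$ contains $H\cup\{(a,b)\}$, necessity gives $C\subseteq B$. By definition $B\subseteq C$. Therefore $C=B$, so $C$ is complete and $O$ can be omitted. ∎

### A.3 Proof of Proposition 2

We keep the notation of A.2. From (3) and $LZ=ZL=Z$, we get $S=L\{(b,a)\}Z$ and $T=Z\{(b,a)\}L$. These are the stated Cartesian products.

From $MR=RM=R$ and $M=L\cup R$, we get

$$O=RZM\cup MZR=S\cup T\cup RZR.$$

If $RZR$ were nonempty, some pair of $Z$ would lie in $A\times D=N$. This is impossible because $Z\subseteq G^c$ and $N\subseteq G$. ∎

### A.4 Proof of Proposition 3

By Theorem 1 and Proposition 2, $C$ is the union of $H$ and at most four Cartesian products, each of known sign. One scan of $H$ finds all their factors, and each factor has at most $|H|+1$ elements. Hence $|C|\le |H|+4(|H|+1)^2$.

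Enumerate the products, use the table to test whether each pair is new, and record it if so. Since $H$ and each product are subsets of $C$, the total time is $\mathcal O(|C|)$.

For the lower bound, let $G$ be the linear order

$$a_1<\dots<a_k<a<b<b_1<\dots<b_k.$$

Let $H$ consist of the pairs $(a_i,a)$ and $(b,b_i)$ for $1\le i\le k$, together with their reverses. Then $L=I\cup Z$ and $ZZ=\varnothing$, so $H$ is complete by Proposition 1. Here $|H|=4k$, while labeling $(a,b)$ adds all $(k+1)^2$ pairs of $N$. ∎
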